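\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ty}{\theta_{\mathrm y}^S}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\ee}{\mathbf e}

\begin{document}

\begin{center}
{\Large\bf On the minimax risk of estimation after selection from bivariate normal populations under LINEX loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider $k\ge2$ independent bivariate normal populations with unknown mean vectors and a common known positive definite covariance matrix. The population with the largest first variate is selected, and the mean $\ty$ of its second variate is to be estimated. We study the minimax risk over all estimators. For every convex loss that tends to infinity in both directions and grows at most exponentially, the natural estimator is minimax if and only if the variates are uncorrelated, or $k=2$ and the loss is symmetric. For the LINEX loss with parameter $a$, put $b=a\sigma_{xy}/\sqrt{\sigma_{xx}}$ and $L=\sqrt{2\ln k}$, and let $k\to\infty$ with $a$ and the covariance matrix fixed. If $b<0$, the minimax risk is $|b|L-2\ln L+c+o(1)$ with an explicit constant $c$. If $b>0$, it is $bL-(C_*+o(1))\sqrt{bL}$, where $C_*\in[\pi,\sqrt{11}]$ is the value of a variational problem. For every fixed $k$, the minimax risk is also found up to $o(1)$ as $b\to\infty$ and as $b\to-\infty$. In each of the four limits an explicit estimator attains the expansion.
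\end{abstract}

\section{Introduction}

A population chosen for its good sample tends to look better than it is, so its parameters need estimators that allow for the choice. For normal populations this problem has been studied by Dahiya (1974), Cohen and Sackrowitz (1982), Hwang (1993) and many others. Under squared error, the largest observation is a minimax estimator of the selected mean for two populations but not for more; see Sackrowitz and Samuel-Cahn (1986). Recent work on the winner's curse has concentrated on confidence intervals; see Andrews et al.\ (2024), Zrnic and Fithian (2024) and Shi and Barber (2026).

When errors in the two directions have different costs, a standard choice is the LINEX loss (Zellner, 1986),
\begin{equation}\label{linex}
\ell(\delta-\theta)=e^{a(\delta-\theta)}-a(\delta-\theta)-1,\qquad a\ne0 .
\end{equation}
Parsian and Farsipour (1999) and Misra and van der Meulen (2003) used it for the selected mean of two normal populations. Mohammadi and Towhidi (2017) treated two bivariate normal populations and obtained a minimax estimator under squared error. Arshad et al.\ (2019) took up the bivariate problem under (\ref{linex}). They showed that a natural estimator is a limit of Bayes estimators, studied admissibility within a class of constant shifts, and compared several estimators by simulation. They did not determine whether the natural estimator is minimax, or what the minimax risk is. These two questions are the subject of this paper.

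For $i=1,\dots,k$, let $(X_i,Y_i)^\intercal$ be independent normal vectors with unrestricted unknown means $(\theta_x^{(i)},\theta_y^{(i)})^\intercal$. Their common covariance matrix $\Sigma$ is known and positive definite, with entries $\sigma_{xx},\sigma_{xy},\sigma_{yy}$ and correlation $\rho$. The natural rule selects the index $S$ of the largest $X_i$. We estimate $\ty=\theta_y^{(S)}$, and $Y_{[k]}=Y_S$ is the concomitant of the maximum. Write
\[
R(\delta)=E\,\ell(\delta-\ty),\qquad M_k=\inf_\delta\,\sup R(\delta),
\]
where the supremum is over all means and the infimum over all estimators. Without selection, the minimax LINEX risk is $r_0=a^2\sigma_{yy}/2$. Thus $M_k-r_0$ is the cost of selection. The following notation is used throughout:
\[
b=\frac{a\sigma_{xy}}{\sqrt{\sigma_{xx}}},\qquad B=|b|,\qquad L=\sqrt{2\ln k},\qquad
H=\max_{h\in\mathbb R}\frac{e^{-Bh}\phi(h)}{\Pb(h)}\quad(b\neq0).
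\]
Here $\phi$ and $\Phi=1-\Pb$ are the standard normal pdf and cdf. Further, $\gamma$ is Euler's constant and $\xi_k$ is the expected maximum of $k$ independent standard normal variables. If $b>0$, selection pushes $Y_{[k]}$ towards the exponential side of the loss. If $b<0$, it pushes it towards the linear side.

Our main result is that, for fixed $b\ne0$ and $k\to\infty$,
\begin{equation}\label{main}
M_k-r_0=\begin{cases}
BL-\ln(BL^2/H)-B^2/2+\gamma-1+o(1),& b<0,\\[1mm]
bL-(C_*+o(1))\sqrt{bL},& b>0,
\end{cases}
\end{equation}
where $C_*$ is the absolute constant defined in (\ref{C}). For fixed $k\geq 2$ we prove
\begin{equation}\label{fixed}
M_k-r_0=\begin{cases}
\kappa_k+O\big(be^{-b^2/(4k^2)}\big),& b\to\infty,\\[1mm]
B\xi_k-\ln(kB\xi_k)+\dfrac{k\xi_k^2}{2(k-1)}-1+o(1),& b\to-\infty,
\end{cases}
\end{equation}
where $\kappa_1=0$ and $\kappa_{j+1}=\kappa_j+e^{-1-\kappa_j}$. We also determine, for a wide class of convex losses and every $k$, when the natural estimator is minimax. We know of no earlier sharp evaluation of the minimax risk for a selected normal mean in a case where selection increases that risk.

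Section 2 presents the estimators and two basic risk formulas. Section 3 settles the minimaxity of the natural estimator. Sections 4 and 5 prove (\ref{fixed}) and (\ref{main}). Section 6 returns to the data example of Arshad et al.\ (2019), and Section 7 compares the new estimators with the natural ones.

\section{Estimators of $\ty$}

Put $\alpha=\rho\sqrt{\sigma_{yy}}$ and $\sigma^2=\sigma_{yy}(1-\rho^2)$, so that $b=a\alpha$. The variables
\[
U_i=X_i/\sqrt{\sigma_{xx}}\sim N(\mu_i,1),\qquad W_i=Y_i-\alpha U_i\sim N(\eta_i,\sigma^2)
\]
are all independent, and $\theta_y^{(i)}=\alpha\mu_i+\eta_i$. Let $Z_i=U_i-\mu_i$, let $U_{(1)}\le\dots\le U_{(k)}$ be the order statistics, and let $\bar U$ be their average. The unit vectors of $\mathbb R^k$ are $\ee_i$, and $S(u)$ is the index of the largest coordinate of $u$.

The natural estimators of Arshad et al.\ (2019) include $\delta_{N,1}=Y_{[k]}$ and the generalized Bayes estimator $\delta_{N,2}=Y_{[k]}-a\sigma_{yy}/2$. Our estimators have the form
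\[
\delta_w=\delta_{N,2}+\frac1a\ln w(U).
\]
For $b>0$ they depend on the number of populations close to the winner,
\[
N(u)=\#\{j:u_j>\max_i u_i-b\},\qquad N=N(U).
\]
The four choices of $w$ are as follows.
\begin{itemize}
\item[$\delta_{M,1}$:] For $b>0$, take $w=w_N$, where $w_k=1$ and $w_n=e^{-1-\kappa_{k-n}}$ for $n<k$.
\item[$\delta_{M,2}$:] For $b<0$ with $B\xi_k^2>1$, put $q=k\xi_k^2/(k-1)$ and take
\[
w=1+k\big(B\xi_k-\sqrt B\big)\exp\Big\{\frac q2-\frac{k\xi_k}{k-1}\big(U_{(k)}-\bar U\big)\Big\}.
\]
\item[$\delta_{M,3}$:] For $b<0$, put $m=\lceil\ln L\rceil$ and take
\[
w=e^{B^2/2}\Big[1+\frac{(m-1)BL^2}{H}\exp\big\{-L\big(U_{(k)}-U_{(k-m)}\big)\big\}\Big].
\]
\item[$\delta_{M,4}$:] For $b>0$, take $w=1/\{N(1+\ln k)\}$.
\end{itemize}
Corrections based on spacings go back to Dahiya (1974) and Cohen and Sackrowitz (1982). For confidence intervals, Zrnic and Fithian (2024) count near-winners, and Shi and Barber (2026) use the gaps $U_{(k)}-U_{(k-m)}$.

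\begin{lemma}\label{basic}
(i) $Z_S$ has a density at most $k\phi$ and is stochastically at least as large as $N(0,1)$. Also $0\le EZ_S\le\xi_k\le L$.

(ii) If $\mu_i$ exceeds every other $\mu_j$ by at least $t>0$, then
\[
P(S\ne i)\le(k-1)\Pb(t/\sqrt2),\qquad EZ_S\le(k-1)\sqrt2\,\phi(t/\sqrt2).
\]
\end{lemma}
\begin{proof}
(i) The density is $\phi(z)\sum_iP(S=i\mid Z_i=z)$, and the sum is nondecreasing in $z$ and at most $k$. Further, $Z_S\le\max_iZ_i$, and $e^{L\xi_k}\le ke^{L^2/2}=e^{L^2}$ by Jensen's inequality.

(ii) We have $EZ_S=\sum_{j\ne i}E[Z_j-Z_i;S=j]$, and $S=j$ implies $Z_j-Z_i\ge t$.
\end{proof}

\begin{lemma}\label{risk}
Under the loss (\ref{linex}), if $\ln w$ is bounded, then
\begin{align}
R(\delta_w)-r_0&=E\big[w(U)e^{bZ_S-b^2/2}-\ln w(U)-bZ_S\big]-1\label{r1}\\
&=\sum_{i=1}^kE_{\mu+b\ee_i}[w(U);S=i]-E\ln w(U)-bEZ_S-1.\label{r2}
\end{align}
If $b>0$ and $w=w_N$ for any positive numbers $w_1,\dots,w_k$, then
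\begin{equation}\label{r3}
R(\delta_w)-r_0=E[w_1+\dots+w_N-\ln w_N]-1-bEZ_S .
\end{equation}
\end{lemma}
\begin{proof}
Since $a^2\sigma_{yy}=b^2+a^2\sigma^2$,
\[
a(\delta_w-\ty)=bZ_S-b^2/2+\ln w(U)+\{a(W_S-\eta_S)-a^2\sigma^2/2\}.
\]
The term in braces is independent of $U$. It has mean $-a^2\sigma^2/2$, and its exponential has mean one. This gives (\ref{r1}). The factor $e^{bZ_i-b^2/2}$ is the likelihood ratio of $\mu+b\ee_i$ to $\mu$, which gives (\ref{r2}).

Suppose that no two coordinates of $u$ differ by $0$ or $b$. Then $S(u+b\ee_i)=i$ exactly when $i$ is counted in $N(u)$. In that case $N(u+b\ee_i)$ is the rank of $u_i$ from the top. Hence
\begin{equation}\label{comb}
\sum_{i:\,S(u+b\ee_i)=i}w_{N(u+b\ee_i)}=w_1+\dots+w_{N(u)},
\end{equation}
and (\ref{r3}) follows from (\ref{r2}).
\end{proof}

Call a loss $\ell\ge0$ \emph{regular} if it is convex, tends to infinity at $\pm\infty$, and satisfies $\ell(t)\le Ce^{C|t|}$ for some $C$. The LINEX, squared error, absolute error and quantile losses are regular. Put $\bar\ell(t)=\int\ell(t+\sigma z)\phi(z)\,dz$. The next lemma rests on the fact, used by Sackrowitz and Samuel-Cahn (1986), that selection does not change posterior distributions.

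\begin{lemma}\label{bayes}
For a regular loss and any proper prior $\Pi$ on $\mu$,
\[
M_k\ge r(\Pi):=E\inf_dE\big[\bar\ell(d-\alpha\mu_S)\mid U\big].
\]
For the loss (\ref{linex}), this reads $M_k-r_0\ge E\varrho-b^2/2$, where $\varrho\ge0$ is given by
\begin{equation}\label{post}
\varrho=\ln E[e^{-b\mu_S}\mid U]+bE[\mu_S\mid U]
=\frac{b^2}2+\ln\frac{f(U-b\ee_S)}{f(U)}-bE[Z_S\mid U],
\end{equation}
and $f$ is the marginal density of $U$.
\end{lemma}
\begin{proof}
Give the $\eta_i$ independent $N(0,n)$ priors, independent of $\mu$. Given the data, $\eta_S$ is normal with variance $\sigma_n^2\uparrow\sigma^2$ and is independent of $\mu_S$. The least posterior risk is therefore $\inf_dE[\bar\ell_n(d-\alpha\mu_S)\mid U]$, where $\bar\ell_n$ is defined with $\sigma_n$ in place of $\sigma$. By convexity, $\bar\ell_n\uparrow\bar\ell$. The functions of $d$ being minimized are continuous and tend to infinity at $\pm\infty$, so their infima converge as well. Monotone convergence proves the first claim.

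For (\ref{linex}), direct minimization gives $a^2\sigma^2/2+\varrho$ with the first form of $\varrho$. It is nonnegative by Jensen's inequality. The second form follows from $\phi(z-b)=e^{bz-b^2/2}\phi(z)$.
\end{proof}

\section{Some Results on the Natural Estimator}

In this section $\ell$ is any regular loss. Then $\bar\ell$ is smooth, its derivatives grow at most exponentially, and $\bar\ell''>0$. Let $c_0$ be the minimizer and $r_0$ the minimum of $E\bar\ell(c+\alpha Z_1)$. The natural estimator is $\delta_0=Y_{[k]}+c_0$; under (\ref{linex}) it equals $\delta_{N,2}$. Put $\psi(z)=\bar\ell(c_0+\alpha z)-r_0$. The risk of $\delta_0$ is $r_0+V(\mu)$, where $V(\mu)=E\psi(Z_S)$. Integration by parts gives
\begin{equation}\label{mom}
E\psi(Z_1)=EZ_1\psi(Z_1)=0,\qquad EZ_1^2\psi(Z_1)=E\psi''(Z_1).
\end{equation}
We need an inequality of the kind used in the admissibility method of Blyth (1951) and Brown (1971).

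\begin{lemma}\label{dir}
There is a constant $C$ such that, for every smooth compactly supported $v$ on $\mathbb R^k$ with $\int v^2=1$, the prior $\Pi$ with density $v^2$ satisfies
\[
r(\Pi)\ge r_0+\int Vv^2-C\int|\nabla v|^2 .
\]
\end{lemma}
\begin{proof}
Let $D_c(z)=\bar\ell(c_0+c+\alpha z)-\bar\ell(c_0+\alpha z)$ and $G_u(c)=E[D_c(Z_{S(u)})v^2(u-Z)]$. Then
\[
r(\Pi)=r_0+\int Vv^2+\int\inf_cG_u(c)\,du .
\]
There are $c_1>0$ and a function $\Omega(z)=Ce^{C|z|}\ge1+\bar\ell(c_0+\alpha z)$ such that $ED_c(Z_1)\ge c_1c^2$ and $|D_c|\le|c|\Omega$ for $|c|\le1$. Put
\[
\Delta^2=E\big[\Omega(|Z|)^2\{v(u-Z)-v(u)\}^2\big].
\]
Expanding the square, we get for $|c|\le1$
\[
G_u(c)\ge c_1c^2v(u)^2-2|c\,v(u)|\Delta-\Delta^2\ge-(1+1/c_1)\Delta^2 .
\]
The function $G_u$ is convex and $G_u(0)=0$. If $G_u(1)$ and $G_u(-1)$ are nonnegative, then $G_u\ge0$ outside $[-1,1]$. Otherwise the first inequality gives $v(u)^2\le C\Delta^2$. Since $\bar\ell\ge0$, we then have $G_u(c)\ge-E[\Omega(|Z|)v^2(u-Z)]\ge-C\Delta^2$ for every $c$. Finally, $\int\Delta^2du\le E[\Omega(|Z|)^2|Z|^2]\int|\nabla v|^2$.
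\end{proof}

\begin{theorem}\label{free}
Let $k\ge2$ and let $\ell$ be regular.

(i) If $\rho=0$, or if $k=2$ and $\ell$ is symmetric about some point, then $M_k=r_0$ and $\delta_0$ is minimax.

(ii) In every other case, $M_k>r_0$ and $\delta_0$ is not minimax.
\end{theorem}
\begin{proof}
For $k=2$ and $t=\mu_1-\mu_2$, (\ref{mom}) gives
\begin{equation}\label{V2}
V(t)=E\big[\psi(Z_1)\{\Phi(t+Z_1)-\Phi(t-Z_1)\}\big].
\end{equation}

(i) If $\rho=0$, then $\psi=0$. If $\ell$ is symmetric, its centre is $c_0$, so $\psi$ is even and (\ref{V2}) vanishes. In both cases $\delta_0$ has constant risk $r_0$. Dilating $v$ in Lemma \ref{dir} shows that $M_k\ge r_0$.

(ii) Here $\alpha\ne0$. We first prove $M_k>r_0$. It suffices to find a prior with $r(\Pi)>r_0$ for $k=2$ with an asymmetric loss, and for $k=3$ with any loss. Indeed, further populations can be given the mean $\mu_j=-n$. The nonnegative integrand in $r(\Pi)$ is unchanged unless one of them is selected, and the probability of that event tends to zero as $n\to\infty$.

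The function $V$ depends only on $t=(\mu_j-\mu_k)_{j<k}$. Let $\chi$ be a smooth compactly supported function on $\mathbb R$ that equals one near zero. Apply Lemma \ref{dir} to a multiple of $v(t)\chi(\mu_k/n)$ and let $n\to\infty$. It is then enough to find, for any given $C$, a smooth compactly supported $v$ on $\mathbb R^{k-1}$ with
\begin{equation}\label{ground}
\int Vv^2>C\int|\nabla v|^2 .
\end{equation}
The two constructions below are those used for weakly coupled Schr\"odinger operators in dimensions one and two; compare Simon (1976).

Let $k=2$. By (\ref{V2}), $V$ is integrable, with Fourier transform
\[
2e^{-\omega^2/2}E[\psi(Z_1)\sin\omega Z_1]/\omega .
\]
Hence $\int V=0$ by (\ref{mom}), and $V\equiv0$ only if $\psi$ is even. By completeness of the normal location family, that would make $\ell$ symmetric about $c_0$. So $V$ is positive on some interval. Take a smooth bump $g\ge0$ supported there and put $v(t)=\chi(t/n)+\varepsilon g(t)$. As $n\to\infty$, the left side of (\ref{ground}) tends to a number at least $2\varepsilon\int Vg$, and the right side tends to $C\varepsilon^2\int g'^2$. A small $\varepsilon$ gives (\ref{ground}).

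Let $k=3$. Regard $p=v^2$ as a function on $\mathbb R^3$ that is invariant under common translations, and integrate over the plane of differences. By Taylor's formula and (\ref{mom}),
\begin{align*}
\int Vp&=\sum_i\int_{S(u)=i}E[\psi(Z_i)p(u-Z)]\,du\\
&=\tfrac12E\psi''(Z_1)\sum_i\int_{S(u)=i}\partial_i^2p+O\Big(\int|D^3p|\Big).
\end{align*}
In the coordinates $u_i-u_j$, $j\ne i$, the region $\{S(u)=i\}$ is a quadrant, and $\partial_i$ is the sum of the two coordinate derivatives. Therefore
\[
\sum_i\int_{S(u)=i}\partial_i^2p=-\sum_{i<j}\int_0^\infty(\partial_i+\partial_j)p\big(x(\ee_i+\ee_j)\big)\,dx=3p(0).
\]
In the plane there are functions $v$ with $v(0)=1$ and $\int|\nabla v|^2$ arbitrarily small. Replacing $v(t)$ by $v(t/n)$ preserves both quantities and divides $\int|D^3p|$ by $n$. Since $E\psi''(Z_1)>0$, (\ref{ground}) follows.

It remains to show that $\delta_0$ is not minimax. Let $\mathcal P$ be the weak closure of the set of laws of $Z_S$. By Lemma \ref{basic}, $\mathcal P$ is compact, and $R(c,P)=\int\bar\ell(c+\alpha z)\,dP(z)$ and $\partial_cR(c,P)$ are jointly continuous. The maximum risk of $Y_{[k]}+c$ is $\max_{\mathcal P}R(c,P)$. At $c_0$ it is at least $M_k>r_0$, so every maximizing $P$ differs from $N(0,1)$ and is stochastically larger. As $\bar\ell'$ is strictly increasing, $\partial_cR(c_0,P)$ is nonzero and has the sign of $\alpha$ at every such $P$. By compactness, a small move of $c$ in the opposite direction lowers the maximum risk.
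\end{proof}

\begin{remark}
Under LINEX loss, $\delta_{N,2}$ is minimax if and only if $\sigma_{xy}=0$. So the minimaxity known for two populations under squared error fails for every $a\neq0$ when the variates are correlated.
\end{remark}

\section{Some Minimax Results for Fixed $k$}

From now on the loss is (\ref{linex}).

\begin{theorem}\label{pos}
Let $k\ge2$ and $b>0$. Then $R(\delta_{M,1})=r_0+\kappa_k-bEZ_S$. With $x=b/(k\sqrt2)$,
\[
\kappa_k-(k-1)\big\{k(1+\kappa_{k-1})\Pb(x)+\sqrt2\,b\,\phi(x)\big\}\le M_k-r_0\le\kappa_k .
\]
\end{theorem}
\begin{proof}
The weights satisfy $w_{n-1}=w_ne^{-w_n}$, so $w_1+\dots+w_n-\ln w_n$ does not depend on $n$. Evaluating it at $n=k$ gives
\begin{equation}\label{equal}
w_1+\dots+w_n-\ln w_n-1=\kappa_k,\qquad 1\le n\le k .
\end{equation}
The risk formula and the upper bound follow from (\ref{r3}) and Lemma \ref{basic}.

For the lower bound we use a prior on the lattice of vectors with $\mu_i\in b(i/k+\mathbb Z)$. Two coordinates of such a vector differ by at least $b/k$, and never by a multiple of $b$. Put $c(n)=-\ln w_n$. This sequence decreases from $c(1)=1+\kappa_{k-1}$ to $c(k-1)=1$ and $c(k)=0$. Define
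\[
Q(\mu)=\sum_{j=1}^k\sum_{t=1}^\infty c\big(n_\mu(\mu_j-tb)\big),\qquad n_\mu(z)=\#\{l:\mu_l>z\}.
\]
Only finitely many terms are nonzero, and $Q(\mu)\ge(\max\mu_i-\min\mu_i)/b-1$.

Lowering $\mu_i$ by $b$ deletes the term at $\mu_i-b$ and changes $n_\mu$ only on $[\mu_i-b,\mu_i)$. For each $j\ne i$, this interval contains at most one of the points $\mu_j-tb$. It contains none of them if $i=S(\mu)$. With $D\mu=\mu-b\ee_{S(\mu)}$, we obtain
\begin{equation}\label{Q}
Q(\mu)-Q(D\mu)=c(N(\mu)),\qquad Q(\mu)-Q(\mu-b\ee_i)\ge-(k-1)c(1).
\end{equation}

Take the proper prior $\Pi(\mu)\propto\exp\{-Q(\mu)-\varepsilon|\sum_i\mu_i|/b\}$. The lattice is invariant under shifts by $b\ee_i$, so
\[
\frac{f(u-b\ee_i)}{f(u)}=E\Big[\frac{\Pi(\mu-b\ee_i)}{\Pi(\mu)}\,\Big|\,U=u\Big].
\]
Jensen's inequality and (\ref{Q}) give
\[
E\ln\frac{f(U-b\ee_S)}{f(U)}\ge Ec(N(\mu))-kc(1)P\{S\ne S(\mu)\}-\varepsilon .
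\]
By (\ref{comb}) and (\ref{Q}),
\[
E[w_1+\dots+w_{N(\mu)}]=\sum_{\mu'}\Pi(D\mu')\,w_{N(\mu')}\le e^\varepsilon .
\]
Thus (\ref{equal}) gives $Ec(N(\mu))\ge\kappa_k+1-e^\varepsilon$. Now apply Lemma \ref{bayes} and Lemma \ref{basic}(ii) with $t=b/k$, and let $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{neg}
Fix $k\ge2$ and let $b\to-\infty$. Then $M_k$ and the maximum risk of $\delta_{M,2}$ are both equal to
\begin{equation}\label{negv}
r_0+B\xi_k-\ln(kB\xi_k)+q/2-1+o(1).
\end{equation}
\end{theorem}
\begin{proof}
Let $\zeta_i=E[Z\mid S(Z)=i]$. Its $i$th coordinate is $\xi_k$ and its other coordinates are $-\xi_k/(k-1)$, so $|\zeta_i|^2=q$. With $A=B\xi_k-\sqrt B$, the weight of $\delta_{M,2}$ is $w=1+kAe^{q/2-\zeta_S\cdot U}$. It satisfies $1\le w\le 1+kAe^{q/2}$.

The integral of a log-concave function over some of its variables is log-concave in the others (Pr\'ekopa, 1973). Hence $\ln P_\nu(S=i)$ is concave in the mean vector $\nu$. Its gradient at zero is $\zeta_i$, so $P_\nu(S=i)\le e^{\zeta_i\cdot\nu}/k$. It follows that, for every $\nu$,
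\[
E_\nu[e^{q/2-\zeta_i\cdot U};S=i]=e^{q-\zeta_i\cdot\nu}P_{\nu-\zeta_i}(S=i)\le1/k .
\]
So the $i$th summand in (\ref{r2}) is at most $1+A$. It is uniformly $o(1)$ unless $\mu_i$ exceeds all the other means by $B/2$.

If some mean has such a lead, then $BEZ_S=o(1)$ by Lemma \ref{basic}. The risk is then at most $r_0+A+o(1)$, which is below (\ref{negv}). Otherwise
\[
R(\delta_{M,2})-r_0=BEZ_S-E\ln w-1+o(1).
\]
Fix $\varepsilon>0$, and suppose that $\mu_j-\mu_i\ge\varepsilon$ for some $i,j$. On the event that $Z_i$ and $Z_j$ are the two largest errors and $\varepsilon/2<Z_i-Z_j<\varepsilon$, we have $Z_S\le\max_l Z_l-\varepsilon/2$. So $\xi_k-EZ_S$ is bounded away from zero, and the risk is again below (\ref{negv}). If all the means lie within $\varepsilon$ of each other, then $E\zeta_S\cdot U=q+O(\varepsilon)$ and $-E\ln w\le-\ln(kA)+q/2+O(\varepsilon)$. This proves the upper bound.

For the lower bound put $p=1/(B\xi_k)$. Let the prior have mass $1-p$ at zero and mass $(1-p)p^j/k$ at $jB\ee_i+\zeta_i$, for $j\ge1$ and $1\le i\le k$. Then $BEZ_S\ge B\xi_k-1$. Write $\phi_k$ for the standard normal density on $\mathbb R^k$. Kullback--Leibler divergences are nonnegative, so $E_\mu\ln f(U)\le E\ln\phi_k(Z)$ for each $\mu$.

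When $\mu=0$, keep only the atom $B\ee_S+\zeta_S$ in $f(U+B\ee_S)$. This gives
\[
E_0\ln\frac{f(U+B\ee_S)}{f(U)}\ge\ln\frac{(1-p)p}k+E\ln\frac{\phi_k(Z-\zeta_S)}{\phi_k(Z)}=\ln\frac{(1-p)p}k+\frac q2 .
\]
When $\mu=jB\ee_i+\zeta_i$, keep only the atom $\mu+B\ee_i$. Since $P_\mu(S\ne i)$ is exponentially small in $B^2$, the corresponding expectation is at least $-O(j\ln B)$. These atoms contribute at least $-O(p\ln B)=-o(1)$ in total. Lemma \ref{bayes} now gives (\ref{negv}).
\end{proof}

\section{Some Minimax Results for Many Populations}

In this section $b$ is fixed and $k\to\infty$. We use the following facts about the normal hazard rate $r=\phi/\Pb$. It is increasing, $h\le r(h)\le h_++1$, and
\[
E[Z_1\mid Z_1>h]=r(h),\qquad E[Z_1(Z_1-h)\mid Z_1>h]=1 .
\]
Let $Z^*=\max_iZ_i$. The variables $\Gamma_k=L(Z^*-L)+\ln(L\sqrt{2\pi})$ converge in distribution, and in all moments, to the standard Gumbel law, whose mean is $\gamma$ (Pickands, 1968).

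\begin{theorem}\label{manyneg}
Fix $b<0$. As $k\to\infty$, $M_k$ and the maximum risk of $\delta_{M,3}$ are both equal to
\[
r_0+BL-\ln(BL^2/H)-B^2/2+\gamma-1+o(1).
\]
\end{theorem}
\begin{proof}
Put $t_k=BL-\ln(BL^2/H)+\gamma$.

\emph{Upper bound.} Let $K=(m-1)BL^2/H$, $G=U_{(k)}-U_{(k-m)}$ and $A=1+Ke^{-LG}$. By (\ref{r1}), we must show that
\begin{equation}\label{goal}
E\big[Ae^{-BZ_S}+BZ_S-\ln A\big]\le t_k+o(1)
\end{equation}
uniformly in $\mu$.

Condition on the set of indices of the $m$ largest observations and on all the other observations. Relabel these indices $1,\dots,m$ so that the numbers $h_j=U_{(k-m)}-\mu_j$ satisfy $h_1\le\dots\le h_m$. The excesses $G_j=U_j-U_{(k-m)}$ are conditionally independent, with hazard rates $r(h_j+g)$ for $g>0$. Let $F_j$ be their cdfs. We have $Z_j=h_j+G_j$, $G=\max_j G_j$ and $h_m\le Z^*$.

Let $Q$ be the conditional expectation of the bracket in (\ref{goal}). We claim that
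\begin{equation}\label{claim}
Q\le t_k+B(h_m-L)_++o(1)\quad\text{uniformly for }h_m\le L+1 .
\end{equation}
Expectations in the two cases below are conditional. Note that always $Ee^{-BZ_S}\le me^{B^2/2}$.

\emph{Case 1: $h_1\le(3/B)\ln L$.} The density of $G_1$ is $O(m)$, so $F_1(g)\le O(m)g$. If $j\ge2$ and $h_j\ge0$, then
\[
E[Z_j;S=j]\le E[Z_jF_1(G_j)]\le O(m)E[Z_jG_j]=O(m).
\]
For the other $j$, $E(Z_j)_+=O(m)$. Hence $EZ_S\le O(m^2)$.

The density of $G_j$ is at most $r(h_j+g)$. By the definition of $H$,
\[
KE\big[e^{-LG-BZ_S}\big]\le KH\sum_{j=1}^m\int_0^\infty e^{-Lg}\prod_{i\ne j}F_i(g)\,dg .
\]
The terms with $j\ge2$ contain $F_1$, and together they contribute $O(m^3)$. For the term $j=1$ use
\[
F_i(g)\le1-e^{-(L+3)g}\le(1+3/L)(1-e^{-Lg}),\qquad g\le1,
\]
and $\int_0^\infty e^{-Lg}(1-e^{-Lg})^{m-1}dg=1/(mL)$. That term is at most $BL(1-1/m)+O(m)$. Since $\ln A\ge0$, we get $Q\le BL-BL/m+O(m^3)$. This is less than $t_k$ for large $k$.

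\emph{Case 2: $h_1>(3/B)\ln L$.} Now $Ae^{-BZ_S}\le(1+K)L^{-3}=o(1)$. All the hazard rates are at least $h_1$, so
\[
EG\le\frac{1+\frac12+\dots+\frac1m}{h_1}=\frac{\ln m+\gamma+o(1)}{h_1}=o(1).
\]
The variable $G_1$ is stochastically the largest, so $P(S=1)\ge1/m$. With $h^*=\max(h_m,L)$, it follows that
\[
EZ_S\le h^*-(h^*-h_1)/m+o(1).
\]
If $h_1\le L-\sqrt L$, then $Q\le Bh^*-B\sqrt L/m+o(1)$, which implies (\ref{claim}). If $h_1>L-\sqrt L$, then
\[
-E\ln A\le-\ln K+L\,EG\le-\ln(BL^2/H)+\gamma+o(1),
\]
and (\ref{claim}) follows again.

Unconditionally, $E(h_m-L)_+\le kE(Z_1-L)_+=o(1)$. The event $\{h_m>L+1\}$ has probability at most $e^{-L}$. Its contribution to (\ref{goal}) is at most
\[
(1+K)me^{B^2/2-L}+BE[Z^*;Z^*>L+1]=o(1).
\]
This proves (\ref{goal}).

\emph{Lower bound.} We use a two-point prior with a rare value near $\sqrt{2\ln k}$, as in sparse estimation (Donoho et al., 1992). Let $h$ attain the maximum defining $H$, and put $\nu=L-h$ and $p=1/\{BL\Pb(h)\}$. Independently, let each $\mu_i$ equal $\nu$ with probability $p/k$, and zero otherwise. With $\tau=P(\mu_S=\nu\mid U)$, the first form in (\ref{post}) gives
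\[
\varrho\ge B\nu+\ln\tau-B\nu\tau .
\]
We have $E\tau\le pP(\nu+Z_1>\max_{j\ge2}Z_j)=p\{\Pb(h)+o(1)\}$. So $B\nu E\tau\le1+o(1)$.

Since $U_{(k)}\ge Z^*$, Bayes' formula gives $1/\tau\le1+e^{\Xi}$, where
\[
\Xi=\ln(k/p)+\nu^2/2-\nu Z^*=\ln\{BL^2/r(h)\}-(\nu/L)\Gamma_k+o(1).
\]
The first term on the right tends to infinity, and the $\Gamma_k$ are uniformly integrable. Hence $E\ln(1+e^\Xi)=\ln\{BL^2/r(h)\}-\gamma+o(1)$. Altogether $E\varrho\ge t_k-1-o(1)$, and Lemma \ref{bayes} completes the proof.
\end{proof}

For $b>0$ the second term of the risk is given by a variational problem. Let $\mathcal T$ be the class of completely monotone functions $T$ on $(0,\infty)$ with $T(0+)=\infty$. By Bernstein's theorem, each has the form $T(y)=\int e^{-\lambda y}\nu(d\lambda)$ for a measure $\nu$ on $[0,\infty)$. Define
\begin{equation}\label{C}
J(T)=\int_0^\infty\big\{1-e^{-T}+T''e^{-T}\big\}\,dy,\qquad C_*=\inf_{T\in\mathcal T}J(T).
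\end{equation}

\begin{lemma}
$\pi\le C_*\le\sqrt{11}$.
\end{lemma}
\begin{proof}
If $J(T)<\infty$, then $T(\infty)=0$, and integration by parts gives $\int T''e^{-T}\ge\int T'^2e^{-T}$. By the arithmetic--geometric mean inequality,
\[
J(T)\ge2\int_0^\infty\sqrt{e^{-t}(1-e^{-t})}\,dt=\pi .
\]
The function $T(y)=-3\ln(1-e^{-cy})=3\sum_{n\ge1}e^{-ncy}/n$ belongs to $\mathcal T$ and has $J(T)=11/(6c)+3c/2$. The minimum over $c$ is $\sqrt{11}$.
\end{proof}

\begin{theorem}\label{manypos}
Fix $b>0$. As $k\to\infty$, $M_k$ and the maximum risk of $\delta_{M,4}$ are both equal to
\[
r_0+bL-(C_*+o(1))\sqrt{bL}.
\]
\end{theorem}
\begin{proof}
Put $s=\sqrt{L/b}$, so that $L/s=bs=\sqrt{bL}$.

\emph{Upper bound.} The weights of $\delta_{M,4}$ have sum at most one. By (\ref{r3}),
\[
R(\delta_{M,4})-r_0\le E\ln N-bEZ_S+O(\ln L).
\]
Let $\Lambda(x)=\sum_i\Pb(x-\mu_i)$, and choose $x_0$ with $\Lambda(x_0)=L$. Since $-\Lambda'(x)=\sum_iE[Z_i;U_i>x]$, Jensen's inequality gives $\exp(-L\Lambda'/\Lambda)\le ke^{L^2/2}/\Lambda$. Thus $-\Lambda'/\Lambda\le L$ wherever $\Lambda\ge1$.

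Given $S$ and $U_S=x\ge x_0$, the conditional mean of $N$ is therefore at most
\[
1+\Lambda(x-b)\le2L\exp\{L(b-x+x_0)_+\}.
\]
The event $\{U_S<x_0\}$ has probability at most $e^{-L}$, and $\ln N\le L^2/2$. Put $F_k(y)=P(U_{(k)}\le x_0+y/s)$. Another use of Jensen's inequality gives, uniformly in $\mu$,
\[
R(\delta_{M,4})-r_0\le bL-\sqrt{bL}\,J_k+O(\ln L),\qquad J_k=\int_0^{bs}(1-F_k)\,dy+\frac{EZ_S}s .
\]
It remains to show that $\liminf J_k\ge C_*$ along every sequence of mean vectors. Passing to a subsequence, we may assume that $J_k$ has a finite limit.

Then $1-F_k(bs)\le J_k/(bs)\to0$, so $h_i=x_0-\mu_i\to\infty$ uniformly in $i$. Define
\[
T_k(y)=\sum_i\Pb(h_i)e^{-h_iy/s},\qquad\text{so that } T_k(0)=L .
\]
Uniformly in $i$ and for $y\geq0$ in bounded sets,
\begin{align*}
\Pb(h_i+y/s)&\sim\Pb(h_i)e^{-h_iy/s},\\
(h_i+y/s)\phi(h_i+y/s)&\sim h_i^2\,\Pb(h_i)e^{-h_iy/s}.
\end{align*}
Also $EZ_S\ge E(Z_S)_+-1$ by Lemma \ref{basic}. Hence, for each fixed $y_1$,
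\begin{equation}\label{approx}
-\ln F_k\sim T_k\ \text{ on }[0,y_1],\qquad \frac{EZ_S}s\ge(1-o(1))\int_0^{y_1}T_k''F_k\,dy-o(1).
\end{equation}
By Helly's theorem we may assume that $T_k\to T$ pointwise, with values in $[0,\infty]$. Then $F_k\to e^{-T}$, and Fatou's lemma gives $\int(1-e^{-T})<\infty$. So $y_0=\inf\{y:T(y)<\infty\}$ is finite. For large $k$ the $T_k$ are uniformly bounded on each half-plane $\operatorname{Re}y\ge y_0+\varepsilon$. By Vitali's theorem all their derivatives converge on $(y_0,\infty)$, and $T$ is completely monotone there.

Suppose that $T(y_0+)=A<\infty$. For small $\varepsilon>0$ and large $k$, $T_k$ falls from $A+2$ to $A+1$ within distance $\varepsilon$ of $y_0$. So there is a point $y_k\le y_0+\varepsilon$ with $T_k(y_k)\le A+2$ and $|T_k'(y_k)|\ge1/(2\varepsilon)$. Then
\[
\int_{y_k}^{y_0+1}T_k''F_k\,dy\ge e^{-A-3}\Big\{\frac1{2\varepsilon}-|T'(y_0+1)|-o(1)\Big\}.
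\]
As $\varepsilon$ is arbitrary, this contradicts (\ref{approx}) and the boundedness of $J_k$. Thus $T(y_0+\cdot)\in\mathcal T$. Fatou's lemma and (\ref{approx}) give $\lim J_k\ge J(T(y_0+\cdot))\ge C_*$.

\emph{Lower bound.} Fix $\varepsilon>0$ and $T\in\mathcal T$ with $J(T)<\infty$. Its measure $\nu$ has no atom at zero, and $T(y)=o(1/y)$ as $y\to\infty$.

Consider a Poisson process on $(0,\infty)^2$ with intensity $\lambda e^{-\lambda y}\,dy\,\nu(d\lambda)$. Almost surely it has a point $(y^*,\lambda^*)$ with largest first coordinate, and
\[
Ey^*=\int(1-e^{-T}),\qquad E\lambda^*=\int T''e^{-T}.
\]
Let $\lambda_k=(L-1)/s$, let $\nu_k$ be the restriction of $\nu$ to $(0,\lambda_k]$, and now let $T_k$ denote the Laplace transform of $\nu_k$. Delete the points with $\lambda>\lambda_k$. The remaining point with largest $y$, if there is one, has $y\le y^*$ and $\lambda\le\lambda^*$. If there is none, then $\lambda^*>\lambda_k$. Consequently
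\begin{equation}\label{trunc}
\begin{gathered}
\iint(y+\lambda)\lambda e^{-\lambda y-T_k(y)}\,dy\,\nu_k(d\lambda)\le J(T),\\
e^{-T_k(0)}\le P(\lambda^*>\lambda_k)=o(L^{-1/2}).
\end{gathered}
\end{equation}

Let the $\mu_i$ be independent with the following common law. It gives the point $L-s\lambda$ the mass
\[
\frac{(1+\varepsilon)s\lambda}{k\,\phi(s\lambda)}\,\nu_k(d\lambda),
\]
and it puts the remaining mass at zero. Since $\nu(0,\lambda_k]\le e^{\lambda_k}T(1)$, the first part has total mass at most $e^{-L+O(\sqrt L)}$. So the mass at zero is at least $1/2$ for large $k$.

Write $U_i=L+y/s$. On $\{\mu_i\ne0\}$, the pair $(y,\lambda)$ has the distribution
\begin{equation}\label{joint}
k^{-1}(1+\varepsilon)e^{-y^2/(2s^2)}\lambda e^{-\lambda y}\,dy\,\nu_k(d\lambda).
\end{equation}
Let $g$ and $F$ be the marginal pdf and cdf of $U_1$. Integrating (\ref{joint}) from $y$ to $\sqrt s$ shows that $(k-1)\{1-F(L+y/s)\}\ge T_k(y)-T(\sqrt s)$ for large $k$; for $y>\sqrt s$ this bound is trivial. Hence
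\begin{equation}\label{cdf}
F(L+y/s)^{k-1}\le(1+o(1))e^{-T_k(y)}\quad\text{uniformly in }y\ge0 .
\end{equation}
Let $\mathcal A=\{L<U_{(k)}\le L+1\}$. By (\ref{trunc})--(\ref{cdf}),
\[
P(\mathcal A^c)\le(1+o(1))e^{-T_k(0)}+k\Pb(L+1)+(1+\varepsilon)T(s)=o(L^{-1/2}).
\]
Since $g\ge\phi/2$, the second form in (\ref{post}) gives, on $\mathcal A$,
\[
\varrho\ge bL-L(U_{(k)}-L)-bE[Z_S\mid U]-\ln\{1+kg(U_{(k)})\}-O(1).
\]
The logarithm has mean $O(\ln L)$. Indeed, integration by parts and $E[Z_1\mid U_1]=-g'(U_1)/g(U_1)$ give
\[
(k-1)Eg(U_{(k)})\le k(k-1)\int g^2F^{k-2}=-k\int g'F^{k-1}=EZ_S\le L .
\]

Next consider $E[L(U_{(k)}-L)+bZ_S;\mathcal A]$. The event $\{\mu_S=0\}$ contributes at most $O(L)k\Pb(L)=O(1)$. On the rest of $\mathcal A$ the integrand is at most $\sqrt{bL}\,(y+\lambda)+b$, where $(y,\lambda)$ belongs to the selected population. By (\ref{trunc})--(\ref{cdf}), the expectation is at most $(1+\varepsilon+o(1))J(T)\sqrt{bL}$.

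As $\varrho\ge0$ outside $\mathcal A$, we conclude that
\[
E\varrho\ge bL-\{(1+\varepsilon)J(T)+o(1)\}\sqrt{bL}.
\]
Apply Lemma \ref{bayes} and take the infimum over $T$ and $\varepsilon$.
\end{proof}

\begin{remark}
We have no closed form for $C_*$, nor for $M_k$ at finite $k$ and finite $b\ne0$. Theorems \ref{manyneg} and \ref{manypos} are not claimed to be uniform as $b\to0$, so they do not give the minimax constant under squared error.
\end{remark}

\section{An Application to the Poultry Feeds Example}

For $k=2$ and $a\sigma_{xy}>0$, the estimator of Theorem \ref{pos} is
\[
\delta_{M,1}=\begin{cases}\delta_{N,2},&|X_1-X_2|<a\sigma_{xy},\\
\delta_{N,2}-1/a,&|X_1-X_2|\ge a\sigma_{xy}.\end{cases}
\]
Its maximum risk is $r_0+1/e$.

Arshad et al.\ (2019) compare two poultry feeds by egg weight and estimate the cholesterol level under the selected feed. They treat $\sigma_{xx}=8.1645$, $\sigma_{xy}=40.0655$ and $\sigma_{yy}=952.9425$ as known. With these values and their choice $a=1$, we have $b\approx14.02$. The two bounds in Theorem \ref{pos} then differ by less than $4\times10^{-5}$. So $M_2=476.8391$ to four decimals, and $\delta_{M,1}$ is minimax to that accuracy. The observed difference of mean weights is $0.748$, so on these data $\delta_{M,1}$ agrees with $\delta_{N,2}$.

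\section{Risk Comparisons of Estimators}

The results above allow the maximum risks to be compared without simulation.

\begin{itemize}
\item[(1)] Fix $k$ and let $b\to\infty$. By (\ref{r3}) with $w\equiv1$, $R(\delta_{N,2})-r_0=EN-1-bEZ_S$. Its supremum tends to $k-1$, as means spaced $b/k$ apart show. The minimax excess tends to $\kappa_k$, which equals $0.368$, $0.623$ and $0.820$ for $k=2,3,4$. In general $e^{\kappa_{j+1}}\le e^{\kappa_j}+1$, so $\kappa_k\le\ln k$.

\item[(2)] By Jensen's inequality, the risk of $Y_{[k]}+d$ is at least $e^x-x-1$, where $x=ad+bEZ_S$. At equal means $EZ_S=\xi_k=L+o(1)$. So, for fixed $a$ and $\Sigma$ with $b>0$, the maximum risks of $\delta_{N,1}$ and $\delta_{N,2}$ are at least of order $e^{bL}$. That of $\delta_{M,4}$ is asymptotic to $bL$.

\item[(3)] Fix $a$ and $\Sigma$ with $b\neq0$, and allow the shift $d$ to depend on $k$. Since $EZ_S$ ranges over $(0,\xi_k]$, the quantity $x$ in (2) ranges over an interval of length $B\xi_k$. If its upper end exceeds $\ln(2BL)$, use that end in $e^x-x-1$; otherwise use the lower end. In either case the maximum risk is at least $BL-\ln L-O(1)$.
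\end{itemize}

By (3) and Theorems \ref{manyneg} and \ref{manypos}, every constant shift of $Y_{[k]}$ has a maximum risk that exceeds $M_k$ by an amount tending to infinity with $k$. The excess is at least $\ln L-O(1)$ when $b<0$, and at least $(C_*-o(1))\sqrt{bL}$ when $b>0$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. \emph{Quart. J. Econ.} 139, 305--358.
\item Arshad, M., Abdalghani, O. and Meena, K.R. (2019). Estimation after selection from bivariate normal population using LINEX loss function. arXiv:1911.05422.
\item Blyth, C.R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.
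\item Cohen, A. and Sackrowitz, H.B. (1982). Estimating the mean of the selected population. In \emph{Statistical Decision Theory and Related Topics III}, Vol.~1. Academic Press.
\item Dahiya, R.C. (1974). Estimation of the mean of the selected population. \emph{J. Amer. Statist. Assoc.} 69, 226--230.
\item Donoho, D.L., Johnstone, I.M., Hoch, J.C. and Stern, A.S. (1992). Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 41--81.
\item Hwang, J.T. (1993). Empirical Bayes estimation for the means of the selected populations. \emph{Sankhy\=a A} 55, 285--304.
\item Misra, N. and van der Meulen, E.C. (2003). On estimating the mean of the selected normal population under the LINEX loss function. \emph{Metrika} 58, 173--183.
\item Mohammadi, Z. and Towhidi, M. (2017). Estimating the parameters of a selected bivariate normal population. \emph{Statist. Probab. Lett.} 122, 205--210.
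\item Parsian, A. and Farsipour, N.S. (1999). Estimation of the mean of the selected population under asymmetric loss function. \emph{Metrika} 50, 89--107.
\item Pickands, J. (1968). Moment convergence of sample extremes. \emph{Ann. Math. Statist.} 39, 881--889.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Sackrowitz, H. and Samuel-Cahn, E. (1986). Evaluating the chosen population: a Bayes and minimax approach. In \emph{Adaptive Statistical Procedures and Related Topics}, IMS Lecture Notes 8, 386--399.
\item Shi, K. and Barber, R.F. (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.
\item Simon, B. (1976). The bound state of weakly coupled Schr\"odinger operators in one and two dimensions. \emph{Ann. Physics} 97, 279--288.
\item Zellner, A. (1986). Bayesian estimation and prediction using asymmetric loss functions. \emph{J. Amer. Statist. Assoc.} 81, 446--451.
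\item Zrnic, T. and Fithian, W. (2024). Locally simultaneous inference. \emph{Ann. Statist.} 52, 1227--1253.
\end{list}

\end{document}
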